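# Necessary and Sufficient Conditions for Change Point Detection in the Covariance Structure of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) predicts poorly after an unnoticed break in its covariance, so it is useful to know which breaks can be detected. Han et al. [2019] gave a sufficient condition: a likelihood ratio test has small error when two thresholds are correctly ordered. In this paper, we give a threshold condition that is both sufficient and, up to universal constants, necessary. It holds for every pair of positive definite kernels, every sample size and every set of candidate change points. No boundedness, stationarity or eigenvalue assumption is made. The corresponding test deletes the observations around the candidate change points at several scales before computing likelihood ratios. The usual likelihood ratio test can fail completely on instances where this test is consistent. We also give a closed-form condition that can be evaluated in polynomial time. It is sharp up to constants for well-conditioned kernels, and up to a factor $\ln\ln\ln n$ for all kernels. This factor cannot be removed from it.

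## 1 Introduction

*Change point detection* (CPD) asks whether one model describes a whole sequence of observations. For time series modeled by GPs, an important kind of change point (CP) is a *structural break*, after which the process restarts independently, possibly with a new kernel.

Bayesian methods such as BOCPD [Adams and MacKay, 2007] maintain a posterior over the latest CP. Methods based on hypothesis tests bound the error probability, and one can then ask whether another test could do better. For independent observations, minimax rates are known for changes in the mean [Liu et al., 2021; Verzelen et al., 2023] and in the variance [Moen, 2024]. For dependent observations, Casini and Perron [2021] give asymptotic rates over smoothness classes of time-varying spectra.

Less is known for a GP with a given kernel. Keshavarz et al. [2018] show that the generalized likelihood ratio test (GLRT) is nearly optimal for a change in the mean, for several classes of kernels. Han et al. [2019] apply the GLRT to covariance breaks and use it to confirm the decisions of BOCPD. Their main guarantee for the test, Theorem 3.3, is a sufficient condition for bounded data. Isupova et al. [2026] use the same statistic offline and compute the power of a sliding-window test. To our knowledge, no matching upper and lower bounds are known for a covariance break at an unknown location with general kernels.

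In this paper, we characterize detectability in the model of Han et al., one pair of kernels at a time. Theorem 3.1 gives their threshold condition a converse. Theorem 3.2 identifies a single number that serves as the signal-to-noise ratio of every instance. Theorem 4.1 gives a closed-form version. As in their theorem, the kernels are given and the CP is unknown.

Several ingredients have earlier sources. Scale-dependent thresholds are standard in multiscale testing [Dümbgen and Spokoiny, 2001]. Liu et al. [2021] and Moen [2024] omit the middle of a sample so that one statistic covers many locations. Our partition sequences follow the generic chaining of Talagrand [2014]. Our lower bound truncates a likelihood ratio at every scale, as is done for Gaussian multiplicative chaos [Berestycki, 2017]. The new step is a way to pass between scales without any assumption on the dependence (Lemmas A.2–A.4).

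## 2 Background

### 2.1 GP Models and Assumptions

We observe a centered Gaussian vector $X=(X_1,\dots,X_n)$. Two kernels $K$ and $K'$, which include any observation noise, have $n\times n$ covariance matrices $\Sigma$ and $\Sigma'$. **We assume only that both matrices are positive definite.**

Let $\mathcal C_n\subseteq\{1,\dots,n-1\}$ be a nonempty set of candidates. Under $\mathbb H_0$, the law of $X$ is $\mathbb P_0=N(0,\Sigma)$. Under $\mathbb H_{1,t}$, for $t\in\mathcal C_n$, it is $\mathbb P_t=N(0,\Sigma'_t)$, where
$$
\Sigma'_t=\begin{pmatrix}\Sigma_{1:t,\,1:t}&0\\0&\Sigma'_{t+1:n,\,t+1:n}\end{pmatrix}.
$$
A possibly randomized test $\mathfrak T$ has type I error $\alpha=\mathbb P_0(\mathfrak T=1)$ and type II error $\beta=\max_t\mathbb P_t(\mathfrak T=0)$. Its conditional detection error probability is $\varphi_n(\mathfrak T)=\alpha+\beta$. We write $\varphi_n^*=\inf_{\mathfrak T}\varphi_n(\mathfrak T)$. The letters $c,C$ denote positive universal constants.

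### 2.2 The Earlier Threshold Condition

Let $2\mathfrak L=2\max_t\ln(d\mathbb P_t/d\mathbb P_0)$. Han et al. [2019] assume $|X_i|\le V$ and take a constant $C_0\ge1/\lambda_{\min}(\Sigma)+1/\lambda_{\min}(\Sigma'_t)$ for all $t$. With $\epsilon=C_0V^2n\sqrt{0.5\ln(2/\delta)}$, their Theorem 3.3 states that thresholding $2\mathfrak L$ gives error at most $\delta$ if
$$
\max_t\Big(n-\operatorname{Tr}(\Sigma\Sigma_t'^{-1})+\ln\tfrac{|\Sigma|}{|\Sigma'_t|}\Big)+\epsilon\ \le\ \min_t\Big(\operatorname{Tr}(\Sigma'_t\Sigma^{-1})-n+\ln\tfrac{|\Sigma|}{|\Sigma'_t|}\Big)-\epsilon .
$$
Gaussian observations are unbounded. Even if $V^2$ is read only as a bound on the variances, the two traces sum to at most $C_0V^2n<2\epsilon$, so the condition cannot hold. We therefore keep the form of this theorem but replace its thresholds. The next section shows that the statistic must be replaced too.

## 3 Optimal CPD of the Covariance

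This section presents the test and its optimality. Proofs not given in the text are in Appendix A.

### 3.1 Motivational Examples

**Example 1 (the GLRT can fail).** Let $K'=K$ describe $N+1$ consecutive independent pairs with unit variances. The candidates are the positions inside the pairs. The first pair has correlation $1-(\ln N)^{-1/2}$, and the others have correlation $1-(\ln N)^{-2}$. Then $\varphi_n^*\to0$, but the GLRT has error at least $1-o(1)$ for every threshold.

**Example 2 (individual candidates do not determine the difficulty).** Take a band-limited kernel with white noise,
$$
K(i,j)=K'(i,j)=\mathbb I(i=j)+s\,\frac{\sin(\pi(i-j)/2)}{\pi(i-j)/2},
$$
and let the candidates be the integers in $[n/4,3n/4]$. For a small fixed $s>0$, a break at any known candidate can be detected with error tending to zero. When the candidate is unknown, $\varphi_n^*$ stays bounded away from zero.

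### 3.2 Gapped Likelihood Ratio Test

An *interval* is a nonempty set of consecutive elements of $\mathcal C_n$. A *partition* always means a partition of $\mathcal C_n$ into intervals, called cells.

**Definition 1.** The gap of an interval $J$ is $g(J)=\{i:\min J<i\le\max J\}$. Let $X^J$ be $X$ with the coordinates in $g(J)$ deleted. Let $\Sigma_J$ and $\Sigma'_J$ be its covariance matrices under $\mathbb P_0$ and under $\mathbb P_t$, $t\in J$. The gapped log likelihood ratio is
$$
\ell_J=\tfrac12\Big[(X^J)^T(\Sigma_J^{-1}-\Sigma_J'^{-1})X^J+\ln\tfrac{|\Sigma_J|}{|\Sigma'_J|}\Big].
$$
We write $\mathrm{TV}(J)$ for the total variation distance between the two laws of $X^J$.

The matrix $\Sigma'_J$ is the same for all $t\in J$. Deleting the gap thus turns all the alternatives in $J$ into one simple hypothesis.

**Definition 2.** For $u\ge1$, a finite sequence of partitions $\mathcal A=(\mathcal A_0,\mathcal A_1,\dots)$ is $u$-admissible if $|\mathcal A_k|\le e^{2^ku}$ for every $k$. Let $\mathcal A_k(t)$ be the cell containing $t$, and set
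$$
\mathfrak L_{\mathcal A,t}=\max_k2^{-k}\ell_{\mathcal A_k(t)},\qquad \mathfrak L_{\mathcal A}=\max_{t\in\mathcal C_n}\mathfrak L_{\mathcal A,t}.
$$
The gapped test with threshold $\mathfrak R$ is $\mathfrak T_{\mathcal A}=\mathbb I(\mathfrak L_{\mathcal A}\ge\mathfrak R)$.

Single candidates have empty gaps, so a level made of singletons gives the usual GLRT. Coarser levels use fewer observations but need lower thresholds.

### 3.3 Tests for the Covariance Structural Break

**Lemma 3.1.** If $\mathcal A$ is $u$-admissible, then $\mathbb P_0(\mathfrak L_{\mathcal A}\ge2u)\le2e^{-u}$.

*Proof.* Since $\mathbb E_0e^{\ell_J}=1$, the probability is at most $\sum_ke^{2^ku}e^{-2^{k+1}u}\le2e^{-u}$. ∎

**Lemma 3.2.** Suppose that some test has errors $\alpha$ and $\beta$, and let $v\ge5/2$. There is a $2^{16}v$-admissible sequence $\mathcal A=(\mathcal A_0,\dots,\mathcal A_{\bar k})$, with $2^{\bar k}\le\max(1,\ln n)$, such that for every $t\in\mathcal C_n$,
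$$
\mathbb P_t(\mathfrak L_{\mathcal A,t}\le v)\le\beta+\min\{e^{4v}\alpha,\ \alpha+\mathrm{TV}(\mathcal A_0(t))\}+2e^{-v}.
$$

Lemma 3.2 is the main step. Whatever evidence an arbitrary test uses, comparable evidence is present in the $O(\ln\ln n)$ gapped statistics whose cells contain the true CP.

Fix $\delta\in(0,1)$ and define two thresholds,
$$
\mathfrak R_{\delta,\mathbb H_0}=2\ln(4/\delta),\qquad
\mathfrak R_{\delta,\mathbb H_1}(\mathcal A)=\max\Big\{r:\ \max_t\mathbb P_t(\mathfrak L_{\mathcal A,t}<r)\le\delta/2\Big\}.
$$

**Theorem 3.1.** The following hold for all $n$, $K$, $K'$, $\mathcal C_n$ and $\delta$.

(a) If $\mathcal A$ is $\ln(4/\delta)$-admissible and $\mathfrak R_{\delta,\mathbb H_0}\le\mathfrak R\le\mathfrak R_{\delta,\mathbb H_1}(\mathcal A)$, then $\varphi_n(\mathfrak T_{\mathcal A})\le\delta$.

(b) Conversely, if any test has $\alpha\le(\delta/4)^{10}$ and $\beta\le\delta/4$, then some $\ln(4/\delta)$-admissible $\mathcal A$ satisfies
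$$
\mathfrak R_{\delta,\mathbb H_1}(\mathcal A)\ge2^{-17}\,\mathfrak R_{\delta,\mathbb H_0}.
$$

*Proof.* Part (a) follows from Lemma 3.1 and $\mathfrak L_{\mathcal A}\ge\mathfrak L_{\mathcal A,t}$.

For (b), let $\varepsilon=\delta/4$ and apply Lemma 3.2 with $v=2\ln(1/\varepsilon)$. This gives $\mathbb P_t(\mathfrak L_{\mathcal A,t}\le v)\le\varepsilon+3\varepsilon^2\le\delta/2$. Put 17 copies of the partition $\{\mathcal C_n\}$ in front of the sequence. The result is $\ln(4/\delta)$-admissible, and each new statistic is at least $2^{-17}\mathfrak L_{\mathcal A,t}$. ∎

Neither threshold contains a penalty in $n$ or in the smallest eigenvalue. The two directions differ only by constant multiples of $\ln(4/\delta)$ and a constant factor in the type II error. We have not optimized these constants.

The same lemmas give the minimax rate of testing for each instance. Define
$$
\gamma=\sup_{\mathcal A\ 1\text{-admissible}}\ \min_{t\in\mathcal C_n}\ \mathbb E_t\max_k2^{-k}|\ell_{\mathcal A_k(t)}| .
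$$

**Theorem 3.2.** For all $n$, $K$, $K'$ and $\mathcal C_n$,
$$
1-C\gamma\ln(e+1/\gamma)\ \le\ \varphi_n^*\ \le\ C\sqrt{\ln(e+\gamma)/\gamma},
$$
with the bounds read as limits when $\gamma=0$. A gapped test attains the upper bound.

Thus $\gamma\to\infty$ gives consistent detection, and $\gamma\to0$ makes every test asymptotically powerless.

The lower bound is a property of Gaussian laws and fails for general processes. For a counterexample, take $\mathcal C_n=\{1,\dots,n-1\}$. With probability $1-1/q$, draw $X$ uniformly from the vectors in $\mathbb Z_q^n$ with sum zero, and otherwise draw it uniformly from $\mathbb Z_q^n$. Making the two sides of any candidate independent gives the uniform law, so checking the sum has error at most $2/q$. However, $\ell_J=0$ when $|J|>1$, and $|\ell_{\{t\}}|\le\ln q$. For large $n$, some candidate is a singleton at no level with $e^{2^k}\le\sqrt n$. Hence $\gamma\le2\ln q/\ln n\to0$.

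## 4 Closed-Form Detection Conditions

This section replaces the quantiles and expectations of Section 3 by traces and determinants.

### 4.1 General Kernels

**Definition 3.** For an interval $J$, any $t\in J$, and $\theta>0$, let
$$
D(J)=\mathbb E_t\ell_J=\tfrac12\Big[\operatorname{Tr}(\Sigma_J^{-1}\Sigma'_J-\mathrm{Id})+\ln\tfrac{|\Sigma_J|}{|\Sigma'_J|}\Big],\qquad
\mathcal H(\theta)=\min_{\mathcal B}\sum_{J\in\mathcal B}e^{-\theta D(J)},
$$
where the minimum is over single partitions $\mathcal B$.

Finding the best partition is a shortest path problem with $O(n^2)$ edges, one for each interval. Let
$$
\Lambda=\max\{1,\max_t\lambda_{\max}(\Sigma^{-1}\Sigma'_t)\},\quad \Lambda_n=\min\{\Lambda,\max(1,\ln n)\},\quad \kappa=\ln\ln(16+\Lambda_n).
$$

**Theorem 4.1.** For every $\theta>0$,
$$
c\,\mathcal H(C\kappa)\ \le\ \varphi_n^*\ \le\ 2\mathcal H(\theta)+C\sqrt\theta .
$$
The upper bound is attained by rejecting $\mathbb H_0$ when $\ell_J\ge\theta D(J)$ for some cell $J$ of the minimizing partition.

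The factor $\kappa$ is bounded when $\Lambda$ is bounded, and it is always $O(\ln\ln\ln n)$. This order is the best possible.

**Theorem 4.2.** There are instances with $n\to\infty$, $\varphi_n^*\to0$ and $\mathcal H(c\ln\ln\ln n)=1$.

### 4.2 Well-Conditioned Kernels

For well-conditioned kernels, the error can be read directly from the kernel entries. Let
$$
F(J)=2\sum_{i\le\min J,\ j>\max J}K(i,j)^2+\sum_{i,j>\max J}\big(K(i,j)-K'(i,j)\big)^2,
$$
and define $\mathcal H_F$ as $\mathcal H$ with $F$ in place of $D$.

**Corollary 4.1.** If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/L,L]$, then
$$
c\,\mathcal H_F(C_L)\le\varphi_n^*\le\mathcal H_F(c_L),
$$
where $c_L,C_L>0$ depend only on $L$.

## 5 Conclusion

Gapped likelihood ratios determine, up to universal constants, when a covariance break in a GP can be detected. The characterization holds for all positive definite kernels, including those for which the usual GLRT fails. We have not addressed sharp constants, unknown kernels, or efficient computation of the best multilevel sequence.

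## References

- R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.
- N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* 22, 2017.
- R. Bhatia. On the exponential metric increasing property. *Linear Algebra Appl.* 375, 2003.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- A. Casini and P. Perron. Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031, 2021.
- L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 2001.
- J. Han, K. Lee, A. Tong and J. Choi. Confirmatory Bayesian online change point detection in the covariance structure of Gaussian processes. *IJCAI*, 2019. arXiv:1905.13168.
- O. Isupova, D. Kuzin, F. Gustafsson and L. Mihaylova. Time series change point detection with Gaussian processes. arXiv:2611.13295, 2026.
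- H. Keshavarz, C. Scott and X. Nguyen. Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference* 193, 2018.
- H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 2021.
- P. A. J. Moen. Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757, 2024.
- G. D. Mostow. Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.* 14, 1955.
- S. Sra. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144, 2016.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.
- N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51, 2023.

## A Proofs for Sections 3 and 4

We use three published results in addition to textbook inequalities.

**Theorem A.1** [Sra, 2016]. The function $d\ge0$ defined by $d(A,B)^2=\ln\big|\frac{A+B}2\big|-\frac12\ln|AB|$ is a metric on positive definite matrices.

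If $\lambda_i$ are the eigenvalues of $A^{-1}B$, then $d(A,B)^2=\sum_i\ln\cosh(\frac12\ln\lambda_i)$.

**Theorem A.2** [Bhatia, 2003]. For positive definite $A,B$ and every unitarily invariant norm, $\|\log A-\log B\|\le\|\log(A^{-1/2}BA^{-1/2})\|$.

**Theorem A.3** [Carbery and Wright, 2001, Theorem 8]. Let $Y$ be Gaussian and let $p$ be a polynomial of degree at most two with values in a finite-dimensional normed space. If $\mathbb E\|p(Y)\|>0$, then $\mathbb P(\|p(Y)\|\le x)\le C\sqrt{x/\mathbb E\|p(Y)\|}$ for all $x>0$.

### A.1 Deleting Observations

For $S\subseteq\{2,\dots,n-1\}$, let $X_{-S}$ be $X$ without the coordinates in $S$. Let $\ell_{t,S}$ be the log likelihood ratio of $X_{-S}$ between $\mathbb P_t$ and $\mathbb P_0$. Thus $\ell_J=\ell_{t,g(J)}$ for $t\in J$. Set
$$
h_{t,S}=-\ln\mathbb E_0e^{\ell_{t,S}/2}=-\ln\mathbb E_te^{-\ell_{t,S}/2}.
$$
Gradients are taken in coordinates that are standard normal under $\mathbb P_0$. For a function of a subvector of $X$, whitening either the subvector or all of $X$ gives the same gradient norm.

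**Lemma A.1.**

(a) Let $S\subseteq S'$. Then $\mathbb E_0[e^{\ell_{t,S}}\mid X_{-S'}]=e^{\ell_{t,S'}}$ and $h_{t,S'}\le h_{t,S}$. Both $\mathbb P_t(\ell_{t,S'}\ge\ell_{t,S}+x)$ and $\mathbb P_t(\ell_{t,S}\le-x)$ are at most $e^{-x}$.

(b) $\mathbb E_t|\nabla\ell_{t,S}|^2\le4e^{4h_{t,S}}$.

(c) Under $\mathbb P_0$, the mutual information between the coordinates of $X_{-S}$ with index at most $t$ and the remaining ones is at most $4h_{t,S}$.

*Proof.* (a) The identity is marginalization of densities, and Jensen's inequality then compares $h_{t,S'}$ with $h_{t,S}$. The tail bounds follow from $\mathbb E_te^{\ell_{t,S'}-\ell_{t,S}}=\mathbb E_te^{-\ell_{t,S}}=1$.

(b) Let $G,G'$ be the covariances of $X_{-S}$ under $\mathbb P_0,\mathbb P_t$, and let $\lambda_i$ be the eigenvalues of $G^{-1}G'$. There are independent coordinates $Z_i$, with variance $1$ under $\mathbb P_0$ and $\lambda_i$ under $\mathbb P_t$, such that
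$$
\ell_{t,S}=\tfrac12\sum_i\big[(1-\lambda_i^{-1})Z_i^2-\ln\lambda_i\big],\qquad
e^{4h_{t,S}}=\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big).\tag{1}
$$
Hence $\mathbb E_t|\nabla\ell_{t,S}|^2=\sum_i(\lambda_i-1)^2/\lambda_i\le4e^{4h_{t,S}}$.

(c) Let $R$ change the signs of the coordinates after $t$. Since $RG'R=G'$, we have $d(RGR,G')^2=d(G,G')^2=2h_{t,S}$. The matrix $(G+RGR)/2$ is the block diagonal part of $G$, so $d(G,RGR)^2$ is twice the mutual information. Theorem A.1 bounds $d(G,RGR)^2$ by $8h_{t,S}$. ∎

By data processing, $D(J)$ and $\mathrm{TV}(J)$ can only increase when $J$ shrinks.

The next lemma takes the place of an eigenvalue assumption. It is a matrix analogue of the classical fact that a trigonometric polynomial of degree $N$ and mean zero has supremum at most $O(\sqrt{\ln N})$ times its $H^{1/2}$ norm.

**Lemma A.2.** Split $Y\sim N(0,G)$, with $G$ positive definite, into $N\ge2$ consecutive blocks. Suppose that the mutual information across each of the $N-1$ cuts is at most $I$. Then there is a positive definite block diagonal matrix $\Delta$ such that
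$$
e^{-a}\Delta\preceq G\preceq e^a\Delta,\qquad a=128I+\tfrac1{16}\ln N.
$$

*Proof.* We first normalize $G$ as in the decomposition of Mostow [1955]. Minimize $\|\log(BGB^T)\|_F^2$ over invertible block diagonal $B$. The sublevel sets are compact, so a minimizer exists. Put $H=\log(BGB^T)$. For block diagonal $E$, the derivative along $(\mathrm{Id}+sE)B$ at $s=0$ is $4\operatorname{Tr}(HE)$. The diagonal blocks of $H$ therefore vanish.

Replacing $Y$ by $BY$ preserves the mutual informations. We may thus assume $G=e^H$, and it suffices to prove $\|H\|_{\rm op}\le a$.

Let $H^{(s)}=(H_{ij})_{i\le s<j}$ be the corner of $H$ at cut $s$, where $i,j$ index blocks. Let $R$ change signs after this cut. The nonzero singular values of $H-RHR$ are the nonzero numbers $2\sigma_l(H^{(s)})$, each repeated twice. Theorem A.2 for the Ky Fan norms shows that they are weakly majorized by the numbers $|\ln\lambda_l(G^{-1}RGR)|$. Since $\ln\cosh(x/2)$ is increasing and convex on $[0,\infty)$,
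$$
\sum_l\ln\cosh\sigma_l(H^{(s)})\le\tfrac12d(G,RGR)^2\le I.\tag{2}
$$

Let $x$ be a unit vector with blocks $x_i$, and put $\mu_i=|x_i|^2$. By continuity we may assume that every $\mu_i>0$. Define
$$
w_s=\mu_s+\mu_{s+1},\qquad w_{ij}=\sum_{i\le s<j}w_s,\qquad A^{(s)}=\Big(\frac{x_ix_j^T}{w_{ij}}\Big)_{i\le s<j}.
$$
Then $\sum_sw_s\le2$, $w_{ij}\ge\mu_i+\dots+\mu_j$, and
$$
x^THx=2\sum_sw_s\langle H^{(s)},A^{(s)}\rangle.\tag{3}
$$

We bound $A^{(s)}$ in two norms. First,
$$
\sum_sw_s\|A^{(s)}\|_F^2=\sum_{i<j}\frac{\mu_i\mu_j}{w_{ij}}\le\sum_i\mu_i\ln\frac1{\mu_i}\le\ln N.\tag{4}
$$
Second, $A^{(s)}$ has the same operator norm as the scalar matrix $(\sqrt{\mu_i\mu_j}/w_{ij})_{i\le s<j}$. Starting from zero, lay out segments of lengths $\mu_s,\mu_{s-1},\dots$ on one half-line, and segments of lengths $\mu_{s+1},\mu_{s+2},\dots$ on another. If $y$ lies in segment $i$ and $z$ in segment $j$, then $y+z\le w_{ij}$. Hilbert's inequality $\iint|f_1(y)f_2(z)|/(y+z)\,dy\,dz\le\pi\|f_1\|_2\|f_2\|_2$, applied to step functions, gives $\|A^{(s)}\|_{\rm op}\le\pi$.

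For $y\ge0$ and $0\le z\le1$, we have $yz\le\ln\cosh y+z^2$. Indeed, the convex conjugate of $\ln\cosh$ is $\frac12[(1+z)\ln(1+z)+(1-z)\ln(1-z)]\le z^2$. Apply this with $y=\sigma_l(H^{(s)})$ and $z=\sigma_l(A^{(s)})/32$. Von Neumann's trace inequality and (2) give
$$
|\langle H^{(s)},A^{(s)}\rangle|\le32I+\tfrac1{32}\|A^{(s)}\|_F^2.
$$
Together with (3) and (4), this yields $|x^THx|\le a$. ∎

**Lemma A.3.** In the setting of Lemma A.2, let $T_1,\dots,T_m$ be sets of coordinates such that each block meets at most two of them. Let $\Pi_r$ be conditional expectation given $Y_{-T_r}$. For bounded, locally Lipschitz functions $U_r$ of $Y$,
$$
\mathbb E\Big(\sum_r(U_r-\Pi_rU_r)\Big)^2\le2N^{1/8}e^{256I}\sum_r\mathbb E|\nabla U_r|^2.
$$

*Proof.* Write $Y=G^{1/2}Z$. The operator $\Pi_r$ integrates out the component of $Z$ in $G^{-1/2}\mathbb R^{T_r}$. Let $P_r$ be the orthogonal projection onto this subspace. For a vector $z$ and $\xi=G^{-1/2}z$, the bound $G^{-1}\succeq e^{-a}\Delta^{-1}$ gives
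$$
|P_rz|^2=\max_{y\in\mathbb R^{T_r}}(2\xi^Ty-y^TG^{-1}y)\le e^a\sum_{\text{blocks }i\text{ meeting }T_r}\xi_i^T\Delta_{ii}\xi_i.
$$
Hence $\sum_r|P_rz|^2\le2e^a\xi^T\Delta\xi\le2e^{2a}|z|^2$. The Gaussian Poincaré inequality in each subspace now gives
$$
\sum_r\mathbb E(f-\Pi_rf)^2\le2e^{2a}\,\mathbb E|\nabla f|^2.
$$

On the Hermite component of degree $p$, we have $\mathbb E|\nabla f|^2=p\,\mathbb Ef^2$. Each $\Pi_r$ preserves this component. On it, the map $f\mapsto(f-\Pi_rf)_r$ therefore has squared norm at most $2e^{2a}p$. The same holds for its adjoint $(U_r)_r\mapsto\sum_r(U_r-\Pi_rU_r)$. Summing over $p$ proves the lemma. ∎

### A.2 The Lower Bound

Fix a test with errors $\alpha,\beta$, and let $\phi(X)\in[0,1]$ be its probability of rejection. For $b\ge5$, put
$$
\psi(J)=\min\{e^{2b}\alpha,\ \alpha+\mathrm{TV}(J)\}.
$$

**Lemma A.4.** Let $\nu$ be a probability measure on $\mathcal C_n$. Let $\mathcal B_0,\mathcal B_1,\dots$ be partitions such that every non-singleton cell of $\mathcal B_k$ has $\nu$-mass at most $\exp(-30000\cdot2^kb)$. Set
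$$
q(t)=\mathbb P_t\big(\ell_{\mathcal B_k(t)}\le2^kb\ \text{ for all }k\ge0\big).
$$
Then $\sum_t\nu(t)\,[q(t)-\psi(\mathcal B_0(t))]\le\beta+5e^{-b}$.

*Proof.* Call $t$ *good* if $q(t)\ge e^{-b}$. If the good set has mass below $e^{-b}$, the sum is at most $2e^{-b}$. Otherwise, let $\nu'$ be $\nu$ conditioned on the good set. Since $q<e^{-b}$ elsewhere, it suffices to prove the bound for $\nu'$.

For good $t$, we have $\mathbb E_t\exp(-\ell_{\mathcal B_k(t)}/2)\ge\exp(-b-2^{k-1}b)$. Lemma A.1(a) then gives
$$
h_{t,S}\le2^{k+1}b\quad\text{whenever $t$ is good and }S\supseteq g(\mathcal B_k(t)).\tag{5}
$$

*Step 1: a random CP and nested deleted sets.* Let $M=\lceil e^{12000b}\rceil$ and $M_k=M^{2^k}$. Let $m_0=M$ and $m_k=M_k/M_{k-1}$ for $k\ge1$, so that $m_k\ge\sqrt{M_k}$. Every non-singleton cell of $\mathcal B_k$ has $\nu'$-mass at most $M_k^{-2}$.

Divide $[0,1)$ into $M_k$ equal half-open segments, called the *boxes* of level $k$. Let $\omega$ be uniform on $[0,1)$, and let $W_k(\omega)$ be its box of level $k$. The digit $\omega_k\in\{1,\dots,m_k\}$ is the position of this box inside its parent. The digits are independent and uniform. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $\omega$.

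Let $\tau=\tau(\omega)$ be the nondecreasing quantile map onto the support of $\nu'$. For a box $W$, let $J(W)$ be the smallest interval containing $\tau(W)$. Boxes of one level have disjoint gaps $g(J(W))$.

Let $W$ have level $k$. Then $\nu'(J(W))\ge1/M_k$. At most two cells of $\mathcal B_k$ meet $J(W)$ without being contained in it, and neither is a singleton. This has two consequences.

1. The interval $J(W)$ contains $\mathcal B_k(t)$ for some good $t$.
2. Call $\omega$ *regular* if $\mathcal B_k(\tau)\subseteq J(W_k(\omega))$ for every $k$. Then $\omega$ is irregular with probability at most $\sum_kM_k\cdot2M_k^{-2}\le e^{-b}$.

Let $T_j(r)$ be the union of the gaps $g(J(W))$ over all boxes $W$ of level $j$ that have position $r$ in their parent. Define
$$
S_k=\bigcup_{j\ge k}T_j(\omega_j).
$$
These sets decrease with $k$, and $S_k$ depends only on $\omega_k,\omega_{k+1},\dots$. For regular $\omega$, we have $S_k\supseteq g(\mathcal B_k(\tau))$. At most $n$ gaps of any level are nonempty, so
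$$
\mathbf P(S_k\ne\emptyset)\le\sum_{j\ge k}n/m_j\longrightarrow0.\tag{6}
$$

*Step 2: truncated likelihood ratios.* Write $\ell_k=\ell_{\tau,S_k}$. For regular $\omega$, set
$$
\chi_k=\min\Big\{1,\ \min_{j\le k}\exp(2^{j+1}b-\ell_j)\Big\},\qquad U_k=e^{\ell_k}\chi_k.
$$
For irregular $\omega$, set $U_k=0$. Given $\omega$, these are functions of $X_{-S_k}$, and $0\le U_k\le\exp(2^{k+1}b)$. Since $\chi_{k+1}\le\chi_k$, Lemma A.1(a) implies
$$
\mathbb E_0[U_{k+1}\mid X_{-S_k}]\le U_k.\tag{7}
$$

For regular $\omega$, we have $|\nabla\ln U_k|\le2\max_{j\le k}|\nabla\ell_j|$ almost everywhere, and $U_k^2\le\exp(2^{k+1}b)e^{\ell_k}$. A change of measure, Lemma A.1(b) and (5) give
$$
\mathbb E_0|\nabla U_k|^2\le4e^{2^{k+1}b}\sum_{j\le k}\mathbb E_\tau|\nabla\ell_j|^2\le16(k+1)e^{10\cdot2^kb}\le e^{11\cdot2^kb}.\tag{8}
$$
The final bound is trivial for irregular $\omega$.

For regular $\omega$, Lemma A.1(a) also gives
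$$
\mathbb E_0U_k=\mathbb E_\tau\chi_k\ge\mathbb P_\tau(\ell_j\le2^{j+1}b\text{ for all }j)\ge q(\tau)-\sum_je^{-2^jb}.
$$
Accounting for the irregular $\omega$, we obtain
$$
\mathbf E\,\mathbb E_0U_k\ge\mathbf E\,q(\tau)-3e^{-b}.\tag{9}
$$

*Step 3: passing between two scales.* Fix $k$ and condition on the digits $\omega_j$, $j>k$. This fixes $S_{k+1}$. Put $Y=X_{-S_{k+1}}$.

Every box $W$ of level $k$ has a child $W'$ in position $\omega_{k+1}$, and $g(J(W'))\subseteq S_{k+1}$. By the first consequence in Step 1, there is a good $t_W$ with $\mathcal B_{k+1}(t_W)\subseteq J(W')\subseteq J(W)$. By (5) and Lemma A.1(c), the mutual information of $Y$ across $t_W$ is at most $I=2^{k+4}b$.

The points $t_W$ cut $Y$ into $N$ nonempty blocks, with $2\le N\le M_k+1$. Here $N\ge2$ because coordinates $1$ and $n$ are never deleted. Among the gaps of level $k$, a block between the points of two adjacent boxes can meet only the gaps of those two boxes. Each end block can meet only one. Hence every block meets at most two of the sets $T_k(r)$.

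Let $\bar U_r$ be the average of $U_{k+1}$ over $\omega_0,\dots,\omega_{k-1}$ with $\omega_k=r$. It is a function of $Y$. By convexity, it satisfies the bound (8) at level $k+1$. Let $\Pi_r$ be conditional expectation under $\mathbb P_0$ given the coordinates of $Y$ outside $T_k(r)$. When $\omega_k=r$, these coordinates are exactly $X_{-S_k}$. Lemma A.3 gives
$$
\mathbb E_0\Big(\frac1{m_k}\sum_r(\bar U_r-\Pi_r\bar U_r)\Big)^2
\le\frac{4M_k^{1/8}}{m_k}\,e^{(4096+22)2^kb}
\le4e^{(4118-4500)2^kb}\le e^{-2^{k+1}b}.
$$
Multiply the average inside the square by $\phi$ and use the Cauchy–Schwarz inequality. Then average over the fixed digits and apply (7). The result is
$$
\mathbf E\,\mathbb E_0[\phi U_{k+1}]\le\mathbf E\,\mathbb E_0[\phi U_k]+e^{-2^kb}.\tag{10}
$$

*Step 4: summing over scales.* For regular $\omega$, we have $U_0\le\min(e^{2b},e^{\ell_0})$. Data processing gives $\mathbb E_0(e^{\ell_0}-1)_+\le\mathrm{TV}(\mathcal B_0(\tau))$. Hence $\mathbb E_0[\phi U_0]\le\psi(\mathcal B_0(\tau))$, and (10) yields
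$$
\mathbf E\,\mathbb E_0[\phi U_k]\le\mathbf E\,\psi(\mathcal B_0(\tau))+2e^{-b}\quad\text{for all }k.
$$
If $S_k=\emptyset$, then $U_k\le d\mathbb P_\tau/d\mathbb P_0$, so $\mathbb E_0[(1-\phi)U_k]\le\beta$. In every case this expectation is at most one. Combining these bounds with (9),
$$
\mathbf E\,q(\tau)-3e^{-b}\le\beta+\mathbf P(S_k\ne\emptyset)+\mathbf E\,\psi(\mathcal B_0(\tau))+2e^{-b}.
$$
Let $k\to\infty$ and use (6). ∎

*Proof of Lemma 3.2.* Put $b=2v$ and $N_k=3\exp(30000\cdot2^kb)$. Let $\bar k$ be the first $k\ge0$ with $N_k\ge|\mathcal C_n|$. Then $2^{\bar k}\le\max(1,\ln n)$.

Consider the following finite game. One player chooses partitions $\mathcal B_k$ with $|\mathcal B_k|\le N_k$, made of singletons for $k\ge\bar k$. The other chooses $t$ and receives $q_{\mathcal B}(t)-\psi(\mathcal B_0(t))$, with $q_{\mathcal B}$ as in Lemma A.4.

Against a mixed strategy $\nu$, the first player builds each $\mathcal B_k$, $k<\bar k$, from left to right. Each cell starts with one candidate and is extended for as long as its mass stays at most $3/N_k$. Two consecutive cells have total mass above $3/N_k$, so there are at most $2N_k/3+1\le N_k$ cells. Lemma A.4 applies to these partitions. By von Neumann's minimax theorem, there is a random sequence $\mathcal B$ such that
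$$
\mathbf E\,[q_{\mathcal B}(t)-\psi(\mathcal B_0(t))]\le\beta+5e^{-b}\quad\text{for every }t.\tag{11}
$$
Here $\mathbf P$ and $\mathbf E$ refer to $\mathcal B$.

We now remove the randomness. For $k\le\bar k$, give each pair of adjacent candidates a weight equal to the probability that $\mathcal B_k$ separates them. The weights sum to at most $N_k-1$. Move from left to right, and cut at a pair whenever the weight accumulated since the last cut, including this pair, exceeds $e^{-2^kb}$. The resulting partition $\mathcal A_k$ satisfies
$$
|\mathcal A_k|\le N_ke^{2^kb}\le e^{2^{k+16}v},\qquad
\mathbf P\big(\mathcal A_k(t)\not\subseteq\mathcal B_k(t)\big)\le e^{-2^kb}.
$$

If $\mathcal A_k(t)\subseteq\mathcal B_k(t)$ for all $k\le\bar k$, Lemma A.1(a) gives
$$
\mathbb P_t(\mathfrak L_{\mathcal A,t}\le v)\le q_{\mathcal B}(t)+\sum_ke^{-2^kv}.
$$
The levels above $\bar k$ impose no further condition in $q_{\mathcal B}(t)$. Some inclusion fails with probability at most $2e^{-b}$.

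The function $\psi$ takes values in $[\alpha,\alpha+1]$ and can only increase when its argument shrinks. Therefore $\mathbf E\,\psi(\mathcal B_0(t))\le\psi(\mathcal A_0(t))+e^{-b}$. With (11), we obtain
$$
\mathbb P_t(\mathfrak L_{\mathcal A,t}\le v)\le\beta+\psi(\mathcal A_0(t))+8e^{-2v}+\sum_ke^{-2^kv}.
$$
For $v\ge5/2$, the last two terms sum to at most $2e^{-v}$. ∎

### A.3 Remaining Proofs

*Proof of Theorem 3.2.* Write $y_t(\mathcal A)=\mathbb E_t\max_k2^{-k}|\ell_{\mathcal A_k(t)}|$.

For the upper bound, let $\gamma>0$ and choose a $1$-admissible $\mathcal A$ with $\min_ty_t(\mathcal A)\ge\gamma/2$. Use the threshold $2u$, where $u=\ln(e+\gamma)$. By Lemma 3.1, the type I error is at most $2e^{-u}$. If $\mathfrak L_{\mathcal A,t}<2u$, then either $\max_k2^{-k}|\ell_{\mathcal A_k(t)}|<2u$, or $\ell_{\mathcal A_k(t)}\le-2^{k+1}u$ for some $k$. By Theorem A.3, the first event has $\mathbb P_t$-probability at most $C\sqrt{u/\gamma}$. By Lemma A.1(a), the second has probability at most $2e^{-2u}$.

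For the lower bound, take any test and any $v\ge5/2$, and let $\mathcal A$ be given by Lemma 3.2. We have $\mathrm{TV}(J)=\mathbb E_t(1-e^{-\ell_J})_+\le\mathbb E_t|\ell_J|$ for $t\in J$. Markov's inequality then gives
$$
1-y_t(\mathcal A)/v\le\alpha+\beta+y_t(\mathcal A)+2e^{-v}.
$$
Choose $r$ with $2^{16}v\le2^r<2^{17}v$. Putting $r$ trivial partitions in front of $\mathcal A$ makes it $1$-admissible, so $\min_ty_t(\mathcal A)\le2^{17}v\gamma$. Thus $\alpha+\beta\ge1-2^{18}v\gamma-2e^{-v}$. Take $v=\ln(13+1/\gamma)$, or let $v\to\infty$ if $\gamma=0$. ∎

*Proof of Theorem 4.1.* The upper bound is trivial if a cell of the minimizing partition has $D(J)=0$. Otherwise, the stated test has type I error at most $\mathcal H(\theta)$. For $t\in J$, Theorem A.3 and Lemma A.1(a) give
$$
\mathbb P_t(\ell_J<\theta D(J))\le C\sqrt\theta+e^{-\theta D(J)},
$$
because $\mathbb E_t|\ell_J|\ge D(J)$. This proves the upper bound.

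For the lower bound, we need an upper tail estimate. Let $\lambda_i$ be the eigenvalues of $\Sigma_J^{-1}\Sigma'_J$, and let $\lambda_*=\max(1,\max_i\lambda_i)$. Then $\lambda_*\le\Lambda$. The inequality $\lambda-1-\ln\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$ gives
$$
\sum_i(\lambda_i-1)^2\le4\lambda_*D(J),\qquad\lambda_*\le4D(J)+2.
$$
Take $s=1/(2\lambda_*)$. By (1) and the bound $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,
$$
\ln\mathbb E_te^{s\ell_J}\le sD(J)+\tfrac{s^2}2\sum_i(\lambda_i-1)^2\le2sD(J).
$$
Consequently,
$$
\mathbb P_t(\ell_J>x)\le e^{-x/(4\lambda_*)}\quad\text{for }x\ge4D(J).\tag{12}
$$

Since $\mathcal H\le1$, we may assume $\varphi_n^*\le e^{-240}$. The laws are mutually absolutely continuous, so $\varphi_n^*>0$. Write $\varphi_n^*=e^{-5v}$ with $v\ge48$. Apply Lemma 3.2 to a test with error at most $2\varphi_n^*$. This gives $\mathbb P_t(\mathfrak L_{\mathcal A,t}>v)\ge1/2$ for every $t$.

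We claim that every $t$ has a level $k$ with
$$
D(\mathcal A_k(t))\ge2^kv/(128\kappa).\tag{13}
$$
Suppose not, and apply (12) with $x=2^kv$ at each level.

- There are at most $2\ln(16+\Lambda_n)$ levels with $2^k\le\Lambda_n$. Since $\lambda_*\le\max(8D(J),4)$, each contributes at most $e^{-4\kappa}+e^{-3\cdot2^k}$.
- If a level has $2^k>\Lambda_n$, then $\Lambda_n=\Lambda$, by the bound on $\bar k$. Such levels contribute at most $\sum_{j\ge0}e^{-12\cdot2^j}$ in total.

The sum is below $1/4$, which is a contradiction.

The cells that satisfy (13) therefore cover $\mathcal C_n$. Take a minimal subcover and trim its overlaps to obtain a partition. Trimming can only increase $D$, so
$$
\mathcal H(2^{24}\kappa)\le\sum_ke^{2^{k+16}v}e^{-2^{k+17}v}\le e^{-5v}=\varphi_n^*.\qquad∎
$$

*Proof of Corollary 4.1.* The eigenvalues in (1) lie in $[L^{-2},L^2]$. Hence $D(J)$, $h_{t,g(J)}$ and $\sum_i(\lambda_i-1)^2$ are all comparable to $\|\Sigma_J-\Sigma'_J\|_F^2=F(J)$, with constants depending only on $L$. Since $\Lambda\le L^2$, the lower bound follows from Theorem 4.1.

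For the upper bound, fix a partition and reject if some cell has $\ell_J>0$. For $t\in J$,
$$
\mathbb P_0(\ell_J>0)+\mathbb P_t(\ell_J\le0)=\mathbb E_0\min(1,e^{\ell_J})\le e^{-h_{t,g(J)}}.
$$
Sum over the cells. ∎

The next two proofs use pairs with unit variances and correlation $\rho=1-1/\lambda$, where $\lambda>1$. Let $Z_-$ and $Z_+$ be the difference and the sum of such a pair, standardized under $\mathbb P_0$. If a break makes its members independent, then $Z_-$ has variance $\lambda$. By (1), the log likelihood ratio of the pair is
$$
\tfrac\rho2(Z_-^2-Z_+^2)+\tfrac12\ln(1-\rho^2).\tag{14}
$$
Its mean under the break is at most $\lambda/2$, and is asymptotic to $\lambda/2$ as $\lambda\to\infty$.

*Proof of Theorem 4.2.* Let $q$ be a large integer, and take $N=2^{2^{2q}}$ candidates. For each $k=q+1,\dots,2q$, divide them into $2^{2^k}$ equal runs. Give each run an independent pair with $\lambda=2^{k+1}/\ln q$. Place one member just before the first candidate of the run and the other just after its last candidate. Let $K'=K$. Then $2N\le n\le4N$, so $\ln\ln\ln n\sim\ln q$.

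Reject if some pair of level $k$ has $Z_-^2>2^{k+1}$. The type I error is at most $\sum_{k>q}2^{2^k}e^{-2^k}\to0$. A break separates one pair at each of the $q$ levels. Each of these pairs independently causes rejection with probability $\mathbb P(\chi_1^2>\ln q)\ge q^{-2/3}$. Hence the type II error also tends to zero.

Only pairs whose runs contain $J$ contribute to $D(J)$. Their levels satisfy $2^k\le\log_2(N/|J|)$, so $D(J)\le3\ln(N/|J|)/\ln q$. For $\theta\le(\ln q)/3$, every partition therefore has $\sum_Je^{-\theta D(J)}\ge\sum_J|J|/N=1$. ∎

*Proof of Example 1.* Apply Theorem 4.1 with singleton cells and $\theta=(\ln N)^{-1/4}$. For large $N$,
$$
\mathcal H(\theta)\le e^{-(\ln N)^{1/4}/3}+Ne^{-(\ln N)^{7/4}/3}\to0,
$$
so $\varphi_n^*\to0$.

Now compare $\mathbb H_0$ with a break in the first pair. Under both, the statistic (14) of that pair is $O_P(\sqrt{\ln N})$. The maximum over the other pairs has the same law under both, and it is $(1+o_P(1))\ln N$. With probability tending to one, $\mathfrak L$ equals this maximum. The total variation distance between the two laws of $\mathfrak L$ therefore tends to zero. ∎

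*Proof of Example 2.* For $s\le1/2$, the spectral density takes values in $[1,2]$, so Corollary 4.1 applies with $L=2$. At lag $h\ge1$, the kernel has absolute value $2s/(\pi h)$ if $h$ is odd, and it vanishes otherwise.

The sum defining $F(J)$ has at most $h$ pairs of lag $h$, and none with $h<|J|$. For a single candidate, it has exactly $h$ pairs of each lag $h\le n/4$. Hence, for large $n$,
$$
F(\{t\})\ge cs^2\ln n,\qquad F(J)\le Cs^2\ln(en/|J|).
$$
The first bound gives vanishing error at a known candidate. For small $s$, the second gives $\mathcal H_F(C_L)\ge|\mathcal C_n|/(en)$, so $\varphi_n^*\ge c$. ∎
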